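\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\cqfd}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\centerline{\large The exact Berry--Esseen rate for sample quantiles under association}
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the rate of normal approximation for a sample quantile of a stationary associated sequence. If the covariances decay exponentially, the rate is $n^{-1/2}\log n$. If they are $O(k^{-\beta})$ with $\beta>2$, it is $n^{-\rho}$, where $\rho=\min\{1-2/\beta,\ 1/2-1/(2\beta-1)\}$. At the single value $\beta=(7+\sqrt{17})/4$ our upper bound loses a factor $n^{\eps}$. Sequences with uniform marginals give matching lower bounds. In particular, the rate $n^{-1/2}$ can fail even under exponential decay.
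\end{abstract}

\section{Introduction}

Following Esary, Proschan and Walkup \cite{EPW}, a family of real random variables is called associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Let $(X_i)_{i\ge1}$ be a strictly stationary associated sequence with finite variance and marginal distribution function $F$. Write $F_n(x)=n^{-1}\sum_{i\le n}\one(X_i\le x)$. For $0<p<1$, the quantile of order $p$ and its sample version are
\[
x_p=\inf\{x:F(x)\ge p\},\qquad x_{n,p}=\inf\{x:F_n(x)\ge p\}.
\]

We ask how fast the law of $\sqrt n(x_{n,p}-x_p)$ approaches its normal limit. The closest earlier work is that of Douge \cite{D20}. He obtained the bound $O(n^{-1/2}\log^2n)$ for exponentially decaying covariances. For covariances $O(k^{-\beta})$ with $\beta>6$, his bounds range from $O(n^{-1/6})$ to $O(n^{-1/3})$. Under the same assumptions on $F$, we improve both results, extend the second to all $\beta>2$, and prove matching lower bounds.

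The Bahadur representation in \cite{D22} also gives a rate under association, but a slower one than \cite{D20}. For quantiles of strongly mixing sequences, see Lahiri and Sun \cite{LS}. For sums of associated variables, Birkel \cite{Bi} proved the bound $O(n^{-1/2}\log n)$ under exponential decay. Under polynomial decay, Louhichi \cite{Lo} reached $O(n^{-1/3})$, and the exponents of Sreehari \cite{Sr} tend to $3/8$. Goldstein and Wiroonsri \cite{GW} gave $L^1$ bounds by Stein's method.

A Berry--Esseen theorem for sums, however sharp, does not settle the question for quantiles. The law of $x_{n,p}$ involves $F_n(x)$ at points $x$ whose distance from $x_p$ is of order $n^{-1/2}$, and the limiting variance of $\sqrt nF_n(x)$ need not be Lipschitz in $x$. The central step of this paper is to find the best possible modulus of continuity of this variance. That modulus governs the rate.

Section 2 states the results and Section 3 contains the main estimates. The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6. Standard tools are collected in the Appendix.

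\section{Assumptions and main results}

The conditions are those of \cite{D20}, except that (C.3) there requires $\beta>6$.
\begin{enumerate}
\item[(C.1)] $X_1$ has a bounded density $f$, $F''$ exists and is bounded near $x_p$, and $f(x_p)>0$.
\item[(C.2)] $\Cov(X_1,X_{k+1})\le b_0e^{-b_1k}$ for some $b_0,b_1>0$ and all $k\ge1$.
\item[(C.3)] $\Cov(X_1,X_{k+1})\le b_0k^{-\beta}$ for some $b_0>0$, $\beta>2$ and all $k\ge1$.
\end{enumerate}
Set
\[
\sigma^2(x)=\Var\one(X_1\le x)+2\sum_{j\ge2}\Cov\big(\one(X_1\le x),\one(X_j\le x)\big).
\]
The series converges by (\ref{ind}) below. With $a_p=\sigma(x_p)/f(x_p)$ and $\Phi$ the standard normal distribution function, let
\[
G_n(t)=P\big(\sqrt n(x_{n,p}-x_p)\le a_pt\big),\qquad \Delta_n=\sup_{t\in\mathbb R}|G_n(t)-\Phi(t)|.
\]
Finally, put $\beta^*=(7+\sqrt{17})/4\approx2.78$ and
\[
\rho(\beta)=\min\Big\{1-\frac2\beta,\ \frac12-\frac1{2\beta-1}\Big\}.
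\]
The first entry is the smaller one for $2<\beta<\beta^*$, and the second for $\beta>\beta^*$.

\begin{theorem}\label{T1}
Under (C.1) and (C.2), there is a constant $C$ such that $\Delta_n\le Cn^{-1/2}\log n$ for all $n\ge2$.
\end{theorem}

\begin{theorem}\label{T2}
Under (C.1) and (C.3) with $\beta\ne\beta^*$, there is a constant $C$ such that
\[
\Delta_n\le Cn^{-\rho(\beta)}\qquad\text{for all }n\ge1 .
\]
If $\beta=\beta^*$, then $\Delta_n=O(n^{-\rho(\beta)+\eps})$ for every $\eps>0$.
\end{theorem}

\begin{theorem}\label{T3}
Fix $p\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $\beta>2$ there are a stationary associated sequence, uniformly distributed on $(0,1)$ and satisfying (C.3), and a constant $c>0$ such that $\Delta_n\ge cn^{-\rho(\beta)}$ for all large $n$.
\item[(ii)] There are a stationary associated sequence, uniformly distributed on $(0,1)$ and satisfying (C.2), and a constant $c>0$ such that $\Delta_n\ge cn^{-1/2}\log n$ for all large $n$.
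\end{enumerate}
\end{theorem}

Thus $\rho(\beta)$ is the optimal exponent for every $\beta>2$. We leave open whether a factor $n^{o(1)}$ is needed at $\beta^*$. The exponents compare as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$\beta$&$5/2$&$3$&$7/2$&$7$&$9$&$15$&$\to\infty$\\\hline
\cite{D20}&--&--&--&$1/6$&$1/4$&$1/3$&$1/3$\\
$\rho(\beta)$&$1/5$&$3/10$&$1/3$&$11/26$&$15/34$&$27/58$&$1/2$
\end{tabular}
\end{center}

The rate $n^{-1/2}$ is stated in \cite{LS} under conditions of G\"otze--Hipp type which include no smoothness assumption on $\sigma^2$. The sequence in (ii) is a function of an i.i.d.\ sequence with exponentially fading memory, so it suggests that such an assumption is needed there too. We make no use of that result.

\section{Preliminaries}

Throughout this section (C.1) and (C.3) hold with $\beta\neq\beta^*$. The positive constants $C,c$ may depend on $p$, $F$, the constants in the assumptions and fixed auxiliary exponents. Put
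\[
\alpha=\frac\beta2-1,\qquad \theta_1=1-\frac2{2\beta-1},\qquad\theta_2=2-\frac4\beta,\qquad\theta=\min(\theta_1,\theta_2)=2\rho(\beta).
\]
Note that $1-2/\beta<\theta<1-1/\beta$.

The variables $U_i=F(X_i)$ are uniform and associated. We extend them to a stationary sequence indexed by $\mathbb Z$. By Lemma \ref{A2}, $r_k:=\Cov(U_0,U_k)\le\|f\|_\infty^2\Cov(X_1,X_{|k|+1})$. Let $\chi_y=\one_{(-\infty,y]}$ for $y\in[0,1]$. For a set $I$ of integers, write
\[
S_I(\psi)=\sum_{i\in I}\big(\psi(U_i)-E\psi(U_i)\big),\qquad T_I(\psi,\chi)=\sum_{k\in I}\Cov\big(\psi(U_0),\chi(U_k)\big).
\]
Let $S_m=S_{\{1,\dots,m\}}$ and $\tau^2(u)=T_{\mathbb Z}(\chi_u,\chi_u)$. Then $\sigma^2(x)=\tau^2(F(x))$.

Let $\cB(w)$ consist of the differences $\psi=g_1-g_2$ of nonincreasing functions $\mathbb R\to[0,1]$ that equal $1$ to the left and $0$ to the right of a common interval of length $w$. Let $\cB=\bigcup_w\cB(w)$. Only values on $(0,1)$ matter, so we regard $\chi_y=\chi_y-\chi_0$ as an element of $\cB(1)$. For nonincreasing $g$ and $v>0$, put
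\[
g^{+v}(u)=\frac1v\int_{u-v}^ug,\qquad g^{-v}(u)=g^{+v}(u+v).
\]
For $\psi\in\cB(w)$, the functions $\psi^{\pm v}=g_1^{\pm v}-g_2^{\mp v}$ are $2/v$-Lipschitz, lie in $\cB(w+2v)$, and satisfy
\begin{equation}\label{br}
\psi^{-v}\le\psi\le\psi^{+v},\qquad \int_0^1(\psi^{+v}-\psi^{-v})\le2v .
\end{equation}
Bracketing the monotone function $\chi_y$ gives, for bounded $\psi\ge0$,
\begin{equation}\label{sand}
|T_I(\psi,\chi_y)|\le\max_\pm|T_I(\psi,\chi_y^{\pm v})|+|I|\,v\int_0^1\psi .
\end{equation}
Call the integer powers of $2$ dyadic. For dyadic $v\le1$ and either sign, we have on $(0,1)$
\begin{equation}\label{dec}
\chi_y^{\pm v}=\sum_{v\le w\le1,\ w\text{ dyadic}}\psi_w,\qquad \psi_w\in\cB(2w),\quad\psi_w\text{ is $2/w$-Lipschitz on }(0,1).
\end{equation}
Here $\psi_1=\chi_y^{\pm1}-\chi_0$, and $\psi_w=\chi_y^{\pm w}-\chi_y^{\pm2w}$ for $w<1$.

\subsection{Covariance and tail inequalities}

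\begin{lemma}\label{Lcov}
Let $R$ be a function of finitely many $U_k$ which is $L_k$-Lipschitz in $U_k$, and let $\Gamma\ge\sum_kL_kr_k$. For $\psi\in\cB$,
\[
|\Cov(\psi(U_0),R)|\le8(\Gamma E|R|)^{1/2}.
\]
If moreover $\int_0^1|\psi|\le h$, $q>1$ and $P(|R|>x)\le Mx^{-q}$ for all $x>0$, then
\[
|\Cov(\psi(U_0),R)|\le C(h^{q-1}\Gamma M)^{1/(q+1)}.
\]
\end{lemma}

\pf If $R\ge0$, then (\ref{br}) and Lemma \ref{A2} give
\[
\Cov(\psi(U_0),R)\le\Cov(\psi^{+v}(U_0),R)+2vER\le2\Gamma/v+2vER .
\]
The corresponding lower bound follows from $\psi^{-v}$. Optimize in $v$ and apply the result to the positive and negative parts of $R$. This proves the first claim.

For the second, write $R=\bar R+(R-\ell)_+-(-R-\ell)_+$, where $|\bar R|\le\ell$. The first term contributes at most $2h\ell$. By the first claim, the others contribute at most $C(\Gamma M\ell^{1-q})^{1/2}$. Take $\ell^{q+1}=\Gamma M/h^2$. \cqfd

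Lemma \ref{Lcov} gives $|\Cov(\chi_x(U_0),\psi_w(U_k))|\le C\sqrt{r_k}$. By (\ref{sand}) and (\ref{dec}), it follows that $\Cov(\chi_x(U_0),\chi_y(U_k))\le v+C\sqrt{r_k}\log(2/v)$ for dyadic $v\le1$. A square-root bound of this kind, with a logarithmic factor, is due to Demichev \cite{De}. Hence, uniformly in $x,y$ and for $k\ge1$,
\begin{equation}\label{ind}
0\le\Cov(\chi_x(U_0),\chi_y(U_k))\le
\begin{cases}Ck^{-1-a}&\text{for each fixed }a\in(0,\alpha),\\ Ce^{-ck}&\text{under (C.2).}\end{cases}
\end{equation}

The next lemma takes the place of the moment bounds of Shao and Yu \cite{SY}. Its proof combines bracketing with a splitting argument in the style of Hoffmann-J{\o}rgensen's inequality.

\begin{lemma}\label{Ltail}
Let $0<s\le\theta$, $Q\ge\beta$ and $\Omega\ge1$. Suppose that $\Var S_m(\psi)\le\Omega mw^s$ for all $m\le n$, $w>0$ and $\psi\in\cB(w)$. Then, for $K\le n$, $\psi\in\cB(w)$ and $x>0$,
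\begin{equation}\label{FN}
P\big(|S_K(\psi)|>\sqrt\Omega\,x\big)\le M\big[(Kw^sx^{-2})^Q+(K^{1-s}x^{s-2})^\beta\big],
\end{equation}
where $M$ depends only on $s,Q,\beta$ and $\sup_{k\ge1}k^\beta r_k$. In particular, with $q=\beta(2-s)$,
\begin{equation}\label{weak}
P(|S_m(\psi)|>x)\le C(\Omega Kw^s)^{q/2}x^{-q}\qquad\text{if }m\le K\le n\text{ and }w\ge K^{-1/(2-s)}.
\end{equation}
\end{lemma}

\pf Write $\lambda_1=Kw^sx^{-2}$, $\lambda_2=K^{1-s}x^{s-2}$ and $\Pi=\Pi(K,x,w)=\lambda_1^Q+\lambda_2^\beta$. We have $q\ge4$ and $\kappa:=\beta(1-s)>1$. For $t,t'\in(0,1]$,
\[
\Pi(tK,t'x,w)\le t^\kappa (t')^{-2Q}\,\Pi .
\]
Choose $\eps\in(0,1/4)$, and then $\eta\in(0,1/4)$, so that
\[
\lambda:=2^{1-\kappa}(1-2\eps)^{-2Q}+(2\eta)^\kappa\eps^{-2Q}<1 .
\]
We prove (\ref{FN}) by induction on $K$, simultaneously for all $x,w,\psi$. The constants $C$ below do not depend on $M$, $\Omega$ or $n$. We may assume $x\le2K$ and $M\Pi\le1$, so that $\lambda_1,\lambda_2\le M^{-1/Q}\le1$. For $K\le2/\eta$ the claim holds once $M$ is large, because $\lambda_2$ is bounded below.

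For $K>2/\eta$, split $\{1,\dots,K\}$ into consecutive intervals $I_1,I_0,I_2$ with $|I_1|=|I_2|=\lfloor(1-\eta)K/2\rfloor$. Then $\eta K\le|I_0|\le2\eta K$. Put $y=\eps\sqrt\Omega x$. If $|S_K(\psi)|>\sqrt\Omega x$, one of the following events occurs:
\[
|S_{I_0}(\psi)|>y,\qquad\max_{j=1,2}|S_{I_j}(\psi)|>(1-2\eps)\sqrt\Omega x,\qquad\min_{j=1,2}|S_{I_j}(\psi)|>y .
\]
By induction, the first two have total probability at most $\lambda M\Pi$.

For the third, let $v=\eps x/(8K)$ and $A_j=\max\{S_{I_j}(\psi^{+v}),-S_{I_j}(\psi^{-v})\}$. By (\ref{br}), the event implies $A_1,A_2>3y/4$. Let $g$ equal $0$ below $y/2$, equal $1$ above $3y/4$, and be linear in between. Then $g(A_j)$ is $CKx^{-2}$-Lipschitz in each $U_i$, $i\in I_j$. By Lemma \ref{A2}, the third event has probability at most
\[
Eg(A_1)g(A_2)\le P(A_1>y/2)^2+CK^{4-\beta}x^{-4}.
\]
Since $q\ge4$ and $x\le2K$, the last term is at most $CK^{q-\beta}x^{-q}=C\lambda_2^\beta$. Also $K(w+2v)^sx^{-2}\le\lambda_1+\lambda_2$. Therefore $P(A_1>y/2)$ is at most $CM^{-1/Q}$ by Chebyshev's inequality, and at most $CM\Pi$ by induction. Altogether, the left side of (\ref{FN}) is at most
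\[
(\lambda+CM^{-1/Q}+CM^{-1})M\Pi .
\]
This closes the induction if $M$ is large. If $w\ge K^{-1/(2-s)}$, then $\lambda_2\le\lambda_1^{1-s/2}$. As $\Pi$ increases with $K$, this gives (\ref{weak}). \cqfd

\subsection{Regularity of the limiting variance}

\begin{lemma}\label{Lmod}
For all $u,u'\in[0,1]$,
\[
|\tau^2(u)-\tau^2(u')|\le C|u-u'|^\theta .
\]
Moreover, $\Var S_m(\psi)\le Cm\min(w,1)^\theta$ for all $m\ge1$ and $\psi\in\cB(w)$.
\end{lemma}

\pf Fix $n$. Let $\Omega$ be the least number $\ge1$ such that
\[
|T_I(\one_J,\chi_y)|\le\Omega|J|^\theta
\]
for all intervals $J\subset[0,1]$, all $y$, and all $I=\pm\{1,\dots,m\}$ with $m\le n$. Clearly $\Omega\le n$. Expanding the variance gives $\Var S_m(\one_J)\le5\Omega m|J|^\theta$. Any $\psi=g_1-g_2\in\cB(w)$ equals $\int_0^1(\one(g_1>t)-\one(g_2>t))\,dt$, which is a mixture of functions $\pm\one_J$ with $|J|\le w$. Hence
\begin{equation}\label{var}
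\Var S_m(\psi)\le5\Omega m\min(w,1)^\theta,\qquad m\le n .
\end{equation}
We shall show that $\Omega\le C\sqrt\Omega$, with $C$ independent of $n$. Then $\Omega\le C^2$. Both claims follow, since $\tau^2(u)-\tau^2(u')=T_{\mathbb Z}(\one_J,\chi_u)+T_{\mathbb Z}(\one_J,\chi_{u'})$ for $J=(u',u]$.

The numbers $\theta_1(\beta-1)-1$ and $\theta_2(\beta-1)-1$ have the sign of $2\beta^2-7\beta+4$, which is the sign of $\beta-\beta^*$. We may therefore choose $s$ so that
\[
\frac1{\beta-1}<s<\min\Big(\theta,\frac2\beta\Big)\quad\text{if }\beta>\beta^*,\qquad\qquad s=\theta\quad\text{if }\beta<\beta^* .
\]
In both cases $s<2/\beta$, so $q=\beta(2-s)>2\beta-2$. By (\ref{var}), Lemma \ref{Ltail} applies with $5\Omega$ in place of $\Omega$.

Fix $I,J,y$ and put $h=|J|>0$. For dyadic $K\in[1,n]$, let $I_K=\{k\in I:K\le|k|<2K\}$. Let $w_K$ be the least dyadic number $\ge K^{-1/(2-s)}$. For $w\ge w_K$ and $\psi_w$ as in (\ref{dec}), apply Lemma \ref{Lcov} to $R=S_{I_K}(\psi_w)$, with $\Gamma=CK^{1-\beta}/w$ and the tail bound (\ref{weak}). For both $r=1$ and $r=q$ we obtain
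\begin{equation}\label{two}
|T_{I_K}(\one_J,\psi_w)|\le C\sqrt\Omega\,\big[h^{r-1}K^{1-\beta}w^{-1}(Kw^s)^{r/2}\big]^{1/(r+1)} .
\end{equation}
For $r=1$, the function $\one_J$ may be replaced by any element of $\cB$. The right side of (\ref{two}) equals
\[
C\sqrt\Omega\,h^{\theta_1}w^{\nu}\Big(\frac KL\Big)^{\frac{r+2-2\beta}{2r+2}},\qquad \nu=\frac{s(\beta-1)-1}{2\beta-1},\quad L=(h^{-2}w^{-1-s/2})^{\frac2{2\beta-1}} .
\]
The exponent of $K/L$ is positive for $r=q$ and negative for $r=1$. Use $r=q$ when $K\le L$ and $r=1$ when $K>L$. For each fixed $w$, the bounds then sum over $K$ to at most $C\sqrt\Omega h^{\theta_1}w^\nu$.

Define $K_*$ by $K_*^{(1-s)/(2-s)}=h^{\theta-1}$, so that $\sum_{K\le K_*}hKw_K\le Ch^\theta$. Apply (\ref{sand}) and (\ref{dec}) to each $I_K$ with $v=w_K$. This gives
\begin{equation}\label{near}
\sum_{K\le K_*}|T_{I_K}(\one_J,\chi_y)|\le Ch^\theta+C\sqrt\Omega\,h^{\theta_1}\sum_{K_*^{-1/(2-s)}\le w\le1}w^\nu ,
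\end{equation}
where both sums are dyadic.

\emph{Case $\beta>\beta^*$.} Here $\nu>0$ and $\theta=\theta_1$, so (\ref{near}) is at most $C\sqrt\Omega h^\theta$. Since $s>1/(\beta-1)$,
\[
\alpha(1-\theta)\frac{2-s}{1-s}>\frac{\beta-2}2\cdot\frac2{2\beta-1}\cdot\frac{2\beta-3}{\beta-2}=\theta .
\]
By (\ref{ind}) with $a$ close to $\alpha$, the terms with $K>K_*$ contribute at most $CK_*^{-a}\le Ch^\theta$.

\emph{Case $\beta<\beta^*$.} Here $\nu<0$, $K_*=h^{-4/\beta}$, $w_K\asymp K^{-\beta/4}$ and $\theta_1+\nu=\theta$. The last sum in (\ref{near}) runs over $w\ge h$, so (\ref{near}) is again at most $C\sqrt\Omega h^\theta$. For $K>K_*$, sum (\ref{two}) with $r=1$ over $w\ge w_K$ to get
\begin{equation}\label{far}
|T_{I_K}(\psi,\chi_y^{\pm w_K})|\le C\sqrt\Omega K^{-\alpha}\qquad(\psi\in\cB,\ y\in[0,1]).
\end{equation}
The same holds for $-I_K$. For $x\in[0,1]$, the function $\zeta=\chi_x^{+w_K}-\chi_x\in\cB$ is nonnegative and has integral at most $w_K$. By stationarity,
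\[
T_{I_K}(\chi_x,\chi_y)=T_{-I_K}(\chi_y,\chi_x^{+w_K})-T_{I_K}(\zeta,\chi_y).
\]
Apply (\ref{far}) to the first term, and (\ref{sand}) followed by (\ref{far}) to the second. As $Kw_K^2\le CK^{-\alpha}$, both are $O(\sqrt\Omega K^{-\alpha})$. Now take for $x$ the two endpoints of $J$. The terms with $K>K_*$ contribute at most $C\sqrt\Omega K_*^{-\alpha}=C\sqrt\Omega h^\theta$.

In both cases $|T_I(\one_J,\chi_y)|\le C\sqrt\Omega h^\theta$, as required. \cqfd

\subsection{Normal approximation at a fixed level}

Let $u\in\mathcal U:=[p/2,(1+p)/2]$. All bounds below are uniform in $u$. Write $Y_i=\chi_u(U_i)-u$, $S_m=S_m(\chi_u)$, $s_m^2=ES_m^2$ and
\[
\delta_n(u)=\sup_x\big|P(S_n\le x\tau(u)\sqrt n)-\Phi(x)\big|,\qquad\delta_n=\sup_{u\in\mathcal U}\delta_n(u).
\]
The $Y_i$ are associated. By (\ref{ind}), $s_m^2\asymp m$ and $\tau(u)\asymp1$. Also, for every interval $I$,
\begin{equation}\label{out}
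\sum_{i\in I,\ j\notin I}\Cov(Y_i,Y_j)\le C|I|^{1-\gamma}\qquad\text{for each fixed }0<\gamma<\min(\alpha,1).
\end{equation}
Lemmas \ref{Ltail} and \ref{Lmod}, with $s=1-2/\beta$, give for every fixed $Q\ge\beta$
\begin{equation}\label{tail}
P(|S_m|>x)\le C\big[(m/x^2)^Q+m^2x^{-\beta-2}\big].
\end{equation}
Consequently $E|S_m|^3\le Cm^{3/2}$. For fixed $\eps>0$, taking $Q$ large yields
\begin{equation}\label{trunc}
E\big[|S_m|^j;|S_m|>\ell\big]\le Cm^2\ell^{\,j-\beta-2}\qquad(j=2,3,\quad\ell\ge m^{1/2+\eps}).
\end{equation}

Let $\varphi_m(t)=Ee^{itS_m}$ and $e_m(t)=|\varphi_m(t)-e^{-s_m^2t^2/2}|$. The second step of the next proof refines Newman's inequality for characteristic functions \cite{Ne}.

\begin{lemma}\label{Lfour}
Let $0<\gamma<\min(\alpha,1)$. There is $c_0>0$ such that, for $1\le m\le n$,
\[
\int_0^{c_0/\sqrt m}\frac{e_n(t)}t\,dt\le C\big(m^{-\gamma}\log(2n)+n^{-1/2}\big).
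\]
\end{lemma}

\pf Increasing $\gamma$ if necessary, assume $\gamma\ne1/2$.

\emph{Step 1.} Split $S_K=A+B$ into consecutive sums of lengths $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Let $H(x,y)=\Cov(\one(A>x),\one(B>y))\ge0$ and $d=\Cov(A,B)=\iint H$. By Lemma \ref{A3},
\[
|\varphi_K(t)-\varphi_{K_1}(t)\varphi_{K_2}(t)+t^2d|\le|t|^3\iint(|x|+|y|)H(x,y)\,dx\,dy .
\]
Let $g(0)=0$ and $g'(x)=|x|\one(|x|>\ell)$, so that $|g(x)|\le x^2\one(|x|>\ell)$. Then
\[
\iint|x|H\le\ell d+E[g(A)B]\le\ell d+E[|A|^3;|A|>\ell]+E[|B|^3;|B|>\ell].
\]
Take $\ell=K^{1/2+\eps}$, where $\gamma+\eps<\min(\alpha,1)$. By (\ref{out}) with exponent $\gamma+\eps$ and by (\ref{trunc}), the right side is at most $CK^{3/2-\gamma}$. The same holds for $\iint|y|H$. On the Gaussian side,
\[
\big|e^{-s_K^2t^2/2}-e^{-(s_{K_1}^2+s_{K_2}^2)t^2/2}+t^2d\big|\le|t|^3s_Kd\le C|t|^3K^{3/2-\gamma}.
\]
Hence $e_K\le e_{K_1}+e_{K_2}+C|t|^3K^{3/2-\gamma}$. Since $e_1\le C|t|^3$, iteration gives
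\begin{equation}\label{eK}
e_K(t)\le C|t|^3K(1+K^{1/2-\gamma}).
\end{equation}

\emph{Step 2.} Split $S_n$ into consecutive block sums $B_j$ with lengths in $[m,2m)$, and let $\mu_j=Ee^{itB_j}$. If $c_0$ is small and $|t|\le c_0/\sqrt m$, the second and third moment bounds give $|\mu_j|\le1-cmt^2$. For $z\in[0,1]$, put
\[
\zeta_j=(1-z)\mu_j+ze^{itB_j},\qquad \Theta(z)=E\prod_j\zeta_j .
\]
Then $|\zeta_j|\le e^{-c(1-z)mt^2}$. There are at least $n/(2m)$ blocks, and $mt^2\le c_0^2$. So $\prod_{l\ne j}\zeta_l$ is $C|t|e^{-c(1-z)nt^2}$-Lipschitz in each $B_l$. Apply Lemma \ref{A2} to real and imaginary parts, and then (\ref{out}):
\[
|\Theta'(z)|=\Big|\sum_jE\Big[(e^{itB_j}-\mu_j)\prod_{l\ne j}\zeta_l\Big]\Big|\le Cnt^2m^{-\gamma}e^{-c(1-z)nt^2}.
\]
Integration over $z$ gives $|\varphi_n(t)-\prod_j\mu_j|\le Cm^{-\gamma}\min(1,nt^2)$.

Replace the factors $\mu_j$ one at a time by $e^{-t^2\Var B_j/2}$, using (\ref{eK}). Since $0\le s_n^2-\sum_j\Var B_j\le Cnm^{-\gamma}$, we obtain
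\[
e_n(t)\le Cm^{-\gamma}\min(1,nt^2)+Cn|t|^3(1+m^{1/2-\gamma})e^{-cnt^2}.
\]
Divide by $t$, integrate, and use $m\le n$. \cqfd

Lemma \ref{Lfour} covers only low frequencies. To compensate, we show that the approximation error, as a function of $x$, can increase only slowly. The argument is a one-sided variant of the concentration inequalities used in Stein's method; compare \cite{CS}.

\begin{lemma}\label{LBE}
Fix $0<\gamma<\min(\alpha,1)$ and $\eps>0$. For integers $1\le k\le n$ and $1\le m\le n^{1-4\eps}$, and for real $\ell\ge1$, put
\[
\eta=\sum_{j>k}\Cov(Y_0,Y_j)+\frac1k\max_{j\le k}E\big[S_j^2;|S_j|>\ell\big].
\]
There is a constant $\eta_0>0$ such that, if $\eta\le\eta_0$, then
\[
\delta_n(u)\le C\big(\ell n^{-1/2}+\eta\sqrt{m/n}+m^{-\gamma}\log(2n)\big).
\]
\end{lemma}

\pf Split $S=S_n$ into consecutive block sums $B_j$ of length $k$; the last may be shorter. Put
\[
\bar B_j=\max(-\ell,\min(B_j,\ell)),\quad\xi_j=\bar B_j-E\bar B_j,\quad N_j=\sum_{|l-j|\le1}\xi_l,\quad V=\sum_j\xi_jN_j .
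\]
Since $|N_j|\le6\ell$, the variable $V$ is $12\ell$-Lipschitz in each $B_j$. By Lemma \ref{A2}, $\Var V\le144\ell^2s_n^2$.

Let $d_j=E[B_j^2;|B_j|>\ell]$. Then $E|B_jB_l-\bar B_j\bar B_l|\le d_j+d_l$ and $(E\bar B_j)^2\le d_j$. Nonadjacent blocks are more than $k$ apart. Therefore $EV\ge s_n^2(1-C\eta)$.

Let $g:\mathbb R\to[0,1]$ be smooth with compact support and $\int|g'|\le2$. Let $\Psi$ be a primitive of $g+6\ell|g'|$. Differentiation shows that $\Psi(S)-N_jg(S)$ is nondecreasing in every $B_l$. So is $\Psi(S)$. Both $\xi_j$ and $B_j-\xi_j$ are centered nondecreasing functions of $B_j$. By association,
\[
E\big[\xi_j(\Psi(S)-N_jg(S))\big]\ge0,\qquad E\big[(B_j-\xi_j)\Psi(S)\big]\ge0 .
\]
Sum over $j$. Since $0\le E[S;S>z]\le s_n$, we get
\[
E[Vg(S)]\le E[S\Psi(S)]=\int\Psi'(z)E[S;S>z]\,dz\le\int g(z)E[S;S>z]\,dz+12\ell s_n .
\]
The left side is at least $EV\,Eg(S)-12\ell s_n$. Put $W=S/s_n$ and let $g$ decrease to the indicator of a closed interval. If $\eta_0$ is small, it follows that
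\begin{equation}\label{conc}
P(x<W\le y)\le\int_x^y\big(E[W;W>z]+C\eta\big)\,dz+C\ell n^{-1/2}.
\end{equation}

Let $D(z)=P(W\le z)-\Phi(z)$ and $D^*=\sup|D|$. By (\ref{tail}), $|D(z)|\le Cn^{-\alpha}|z|^{-\beta-2}$ for $|z|\ge n^\eps$. Integration by parts gives
\[
\big|E[W;W>z]-\Phi'(z)\big|\le|zD(z)|+\int|D|\le C(n^\eps D^*+n^{-\alpha}).
\]
So (\ref{conc}) implies, for $x<y$,
\[
D(y)-D(x)\le C\ell n^{-1/2}+C(\eta+n^\eps D^*+n^{-\alpha})(y-x).
\]
Apply Lemma \ref{A4} with $T=c_0s_n/\sqrt m$, together with Lemma \ref{Lfour}:
\[
D^*\le C\big[\ell n^{-1/2}+(\eta+n^\eps D^*+n^{-\alpha})\sqrt{m/n}+m^{-\gamma}\log(2n)\big].
\]
Since $n^\eps\sqrt{m/n}\le n^{-\eps}$, the term containing $D^*$ is absorbed by the left side for large $n$. For bounded $n$ the lemma is trivial. Finally, $n^{-\alpha}\le m^{-\gamma}$, and by (\ref{out}) replacing $s_n$ with $\tau(u)\sqrt n$ costs at most $Cn^{-\gamma}$. \cqfd

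The passage from sums to quantiles is the usual inversion, as in \cite{Se,D20}.

\begin{lemma}\label{Linv}
Let $u_t=F(x_p+ta_pn^{-1/2})$. There is $c_1>0$ such that, for $|t|\le c_1\sqrt n$, we have $u_t\in\mathcal U$, $|u_t-p|\le C|t|n^{-1/2}$ and
\begin{equation}\label{inv}
\big|G_n(t)-\Phi\big(\sqrt n(u_t-p)/\tau(u_t)\big)\big|\le\delta_n(u_t).
\end{equation}
Moreover,
\begin{equation}\label{red}
\Delta_n\le\delta_n+Cn^{-1/2}+C\sup_{|t|\le c_1\sqrt n}e^{-ct^2}|\tau^2(u_t)-\tau^2(p)| .
\end{equation}
\end{lemma}

\pf Since $x_{n,p}\le x$ if and only if $F_n(x)\ge p$, we have $G_n(t)=P(S_n(\chi_{u_t})\ge-n(u_t-p))$. This gives (\ref{inv}). By (C.1), $\sqrt n(u_t-p)=t\tau(p)+O(t^2n^{-1/2})$. If $c_1$ is small, then $u_t\in\mathcal U$, and the argument of $\Phi$ in (\ref{inv}) lies between $ct$ and $Ct$. The mean value theorem gives
\[
|G_n(t)-\Phi(t)|\le\delta_n+Ce^{-ct^2}\big(t^2n^{-1/2}+|t|\,|\tau^2(u_t)-\tau^2(p)|\big)
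\]
for $|t|\le c_1\sqrt n$. By monotonicity, the remaining values of $t$ add at most $\Phi(-c_1\sqrt n)$ to the supremum. \cqfd

\section{Proof of Theorem \ref{T1}}

Condition (C.2) implies (C.3) with $\beta=4$. We may assume that $n$ is large. In Lemma \ref{LBE}, take $\gamma=3/4$, $m=\lfloor n^{3/4}\rfloor$ and $k=\ell=\lceil C_1\log n\rceil$. The second term of $\eta$ vanishes because $|S_j|\le j$. By (\ref{ind}), the first is at most $1/n$ if $C_1$ is large. Hence $\delta_n\le Cn^{-1/2}\log n$.

Each function $u\mapsto\Cov(\chi_u(U_0),\chi_u(U_j))$ is $2$-Lipschitz. Using this for $|j|\le k$ and (\ref{ind}) for $|j|>k$, we get
\[
|\tau^2(u_t)-\tau^2(p)|\le C|t|n^{-1/2}\log n+Cn^{-1}.
\]
The theorem follows from (\ref{red}). \cqfd

\section{Proof of Theorem \ref{T2}}

First let $\beta\ne\beta^*$. Put $\gamma_0=\min(\alpha,1/2)$ and define $\rho_1$ by
\begin{equation}\label{bal}
\rho_1=\alpha(1-2\rho_1)+\frac12-\frac{\rho_1}{2\gamma_0}.
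\end{equation}
If $\beta\ge3$, then $\rho_1=\frac12-\frac1{2\beta}>\frac12-\frac1{2\beta-1}$. If $\beta<3$, then $\alpha<1/2$ and
\[
\rho_1=\frac{\alpha(2\alpha+1)}{4\alpha^2+2\alpha+1}>\frac\alpha{1+\alpha}=1-\frac2\beta .
\]
In both cases $\rho(\beta)<\rho_1<\gamma_0$.

In Lemma \ref{LBE}, take $\ell=n^{1/2-\rho_1}$, $m=\lfloor n^{\rho_1/\gamma_0}\rfloor$ and $k=\lfloor\ell^{2-\eps'}\rfloor$, with $\eps'>0$ small. By (\ref{ind}) and (\ref{trunc}),
\[
\eta\le Ck^{-a}+Ck\ell^{-\beta}\le C\ell^{-(2-\eps')a}.
\]
Choose $a$, $\gamma$ and $\eps'$ close to $\alpha$, $\gamma_0$ and $0$, respectively. In view of (\ref{bal}), Lemma \ref{LBE} gives $\delta_n=O(n^{-\rho_1+\eps})$ for every $\eps>0$. In particular,
\begin{equation}\label{small}
\delta_n=o(n^{-\rho(\beta)}).
\end{equation}
By Lemma \ref{Lmod}, $|\tau^2(u_t)-\tau^2(p)|\le C|t|^\theta n^{-\rho(\beta)}$. The asserted bound follows from (\ref{red}).

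If $\beta=\beta^*$, apply the above with a slightly smaller $\beta$. Since $\rho$ and $\rho_1$ are continuous in $\beta$, this proves the last assertion. It also shows that (\ref{small}) holds at $\beta^*$. \cqfd

\section{Proof of Theorem \ref{T3}}

Suppose that the marginal law is uniform and that $u-p\asymp n^{-1/2}$. Apply (\ref{inv}) with $t=\sqrt n(u-p)/\tau(p)\asymp1$. For large $n$,
\begin{equation}\label{low}
\Delta_n\ge\big|\Phi\big(t\tau(p)/\tau(u)\big)-\Phi(t)\big|-\delta_n(u)\ge c|\tau^2(u)-\tau^2(p)|-\delta_n(u).
\end{equation}
We construct sequences for which $\tau^2$ is irregular at $p$ on every small scale. Each is a limit of nondecreasing functions of finitely many independent variables, and so is associated by Lemma \ref{A1}.

\subsection{Polynomial decay}

Let $h_j=4^{-j}$, $J_j=(p+h_j,p+3h_j]$ and $u_j=p+2h_j$ for $j\ge j_0$, where $p+3h_{j_0}<1$. The intervals $J_j$ are disjoint. Let $(N_i)$ and $(N_i^j)$ be independent standard normal variables, and put $V_i=\Phi(N_i)$. Define
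\begin{align*}
&\text{(a) if }\beta\le\beta^*: &K_j&=\lceil h_j^{-4/\beta}\rceil,& Z_i^j&=\one(N^j_{i+1}+\dots+N^j_{i+K_j}>0);\\
&\text{(b) if }\beta>\beta^*: &K_j&=\lceil h_j^{-4/(2\beta-1)}\rceil,& Z_i^j&=\one(N_{i+1}+\dots+N_{i+K_j}>0).
\end{align*}
Let $g(v)=(v+p+h_j)/2$ for $v\in J_j$, and $g(v)=v$ outside these intervals. Set
\begin{equation}\label{ex}
X_i=g(V_i)+\sum_jh_j\one(V_i\in J_j)Z_i^j .
\end{equation}
Thus a value $V_i\in J_j$ is mapped affinely into the lower or upper half of $J_j$, according to a fair bit independent of $V_i$. So $X_i$ is uniform. It is nondecreasing in $V_i$ and in each $Z_i^j$. Since $X_i\le p$ if and only if $V_i\le p$, we have $\tau^2(p)=p(1-p)$.

For $k\ge1$, the variable $V_0$ is independent of $(X_k,(Z_0^j)_j)$. Hence
\begin{align}
\Cov(X_0,X_k)&=\sum_j2h_j^2\Cov(Z_0^j,X_k),\label{c1}\\
\Cov(\one(X_0>u_j),\one(X_k>u_j))&=2h_j\Cov(Z_0^j,\one(X_k>u_j)).\label{c2}
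\end{align}
The terms with $K_j<k$ vanish. We use Sheppard's formula: if a standard normal pair $(N,N')$ has correlation $r\ge0$, then
\[
\Cov(\one(N>0),\one(N'>0))=\frac{\arcsin r}{2\pi}\in\Big[\frac r{2\pi},\frac r4\Big].
\]

\emph{Case (a).} The right side of (\ref{c1}) is $\sum_j4h_j^4\Cov(Z_0^j,Z_k^j)\le\sum_{K_j\ge k}h_j^4\le Ck^{-\beta}$. So (C.3) holds. The right side of (\ref{c2}) is $4h_j^2\Cov(Z_0^j,Z_k^j)\ge ch_j^2(1-k/K_j)_+$. Its sum over $k\ge1$ is at least $ch_j^2K_j\ge ch_j^{\theta_2}$.

\emph{Case (b).} Condition $Z_0^j$ on any $L$ of the variables $N_i$. Sheppard's formula, applied to two conditionally independent copies, shows that the conditional expectation has variance at most $L/(4K_j)$. In (\ref{ex}), the term with index $l$ is bounded by $h_l$ and depends on $K_l+1$ of the $N_i$. By the Cauchy--Schwarz inequality,
\[
\Cov(Z_0^j,X_k)\le K_j^{-1/2}\Big(1+\sum_lh_l\sqrt{K_l+1}\Big)\le CK_j^{-1/2}.
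\]
Since $h_j^2K_j^{-1/2}\asymp K_j^{-\beta}$, (\ref{c1}) gives (C.3).

Now let $1\le k\le K_j$. Given $N_k$, the variables $Z_0^j$ and $\one(X_k>u_j)$ are nondecreasing functions of independent variables, so their conditional covariance is nonnegative. Their conditional means are
\[
\Phi\big(N_k/\sqrt{K_j-1}\big)\qquad\text{and}\qquad\tfrac12\one(V_k>p+h_j)+\tfrac12\one(V_k>p+3h_j).
\]
On $[-1,1]$, the first function of $N_k$ has derivative at least $cK_j^{-1/2}$. The thresholds in the second stay in a compact subset of $(0,1)$. By Lemma \ref{A3}, the covariance of the two means is at least $cK_j^{-1/2}$. So the sum of (\ref{c2}) over $k\ge1$ is at least $ch_jK_j^{1/2}\ge ch_j^{\theta_1}$.

In both cases $\tau^2(u_j)-\tau^2(p)\ge ch_j^\theta-2h_j$, where $\theta=2\rho(\beta)<1$. For large $n$, choose $j$ with $h_j\asymp n^{-1/2}$. Then (\ref{low}) and (\ref{small}) prove (i).

\subsection{Exponential decay}

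Now let $h_j=2^{-j}$. All indices $j,l$ are at least $j_0$, chosen so that $b:=p\exp(2h_{j_0})$ satisfies $b+2h_{j_0}<1$. Take independent variables $V_i,V_i',\epsilon_i^j$. Here $V_i$ and $V_i'$ are uniform on $(0,1)$, and $\epsilon_i^j\in\{0,1\}$ has $P(\epsilon_i^j=0)=e^{-h_j/j}$. Put
\[
Z_i^j=\max_{1\le k\le j}\epsilon_{i+k}^j,\qquad M_i=\sup_jZ_i^j\big(b+h_j(1+V_i')\big),\qquad R_i=\max(V_i,M_i).
\]
The distribution function $\tilde F(x)=xP(M_0\le x)$ of $R_i$ is continuous and strictly increasing on $[0,1]$. So $X_i=\tilde F(R_i)$ is uniform.

Deleting the indices $j>k$ changes $M_i$ with probability at most $2^{-k}$, and makes $(V_0,M_0)$ and $(V_k,M_k)$ independent. Hence any $[0,1]$-valued functions of these two pairs have covariance $O(2^{-k})$. In particular, (C.2) holds.

Let $y_j=b+2h_j$ and $y_\infty=b$. For $j\le\infty$, almost surely $M_i\le y_j$ if and only if $Z_i^l=0$ for all $l<j$. Therefore $u_j:=\tilde F(y_j)=y_j\exp(-\sum_{l<j}h_l)$. This gives $u_\infty=p$ and $u_j-p\asymp h_j$. Since $P(Z_0^l=Z_k^l=0)=\exp(-2h_l+h_l(1-k/l)_+)$,
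\[
\tau^2(u_j)=u_j(1-u_j)+2u_j^2\Lambda_j,\qquad\Lambda_j=\sum_{k\ge1}\Big[\exp\Big(\sum_{l<j}h_l(1-k/l)_+\Big)-1\Big].
\]
We have $\Lambda_\infty<\infty$ and $\Lambda_\infty-\Lambda_j\ge\sum_{k\ge1}h_j(1-k/j)_+=(j-1)h_j/2$. Hence
\begin{equation}\label{log}
\tau^2(p)-\tau^2(u_j)\ge p^2jh_j-Ch_j .
\end{equation}

It remains to bound $\delta_n(u_j)$ without a logarithm. Given $(M_i)$, the count $\sum_{i\le n}\one(X_i\le u_j)$ is binomial with parameters $N=\sum_{i\le n}\one(M_i\le y_j)$ and $y_j$. We have $EN\ge pn$ and $\Var N\le Cn$. By Chebyshev's inequality,
\[
|\varphi_n(t)|\le Ee^{-cNt^2}\le e^{-cpnt^2/2}+C/n\qquad(|t|\le\pi).
\]
Combine this with Lemma \ref{Lfour}, for $\gamma=3/4$ and $m=\lfloor n^{3/4}\rfloor$. We get $\int_0^\pi t^{-1}e_n(t)\,dt\le Cn^{-1/2}$. Apply Lemma \ref{A4} to $\Phi(x)-P(S_n\le xs_n)$, with $\delta=0$, $L=1$ and $T=\pi s_n$. Together with (\ref{out}), this gives $\delta_n(u_j)\le Cn^{-1/2}$, uniformly in large $j$.

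For large $n$, choose $j$ with $h_j\asymp n^{-1/2}$. Then (\ref{low}) and (\ref{log}) prove (ii). \cqfd

\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{lemma}[\cite{EPW}]\label{A1}
Independent variables are associated. Functions of associated variables are associated if all of them are nondecreasing, or all are nonincreasing. Association is preserved by convergence in distribution.
\end{lemma}

\begin{lemma}[\cite{Ne}; \cite{Bi}, Lemma 3.1]\label{A2}
Let $\xi=(\xi_1,\dots,\xi_d)$ be associated and square integrable. Let the real functions $g$ and $h$ be Lipschitz in the $i$th coordinate with constants $L_i$ and $L_i'$, respectively. Then
\[
|\Cov(g(\xi),h(\xi))|\le\sum_{i,j}L_iL_j'\Cov(\xi_i,\xi_j).
\]
\end{lemma}
This form follows by applying the definition of association to the nondecreasing functions $\sum L_i\xi_i\pm g$ and $\sum L_j'\xi_j\pm h$.

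\begin{lemma}[Hoeffding's identity; see \cite{Ne}]\label{A3}
For bounded random variables $A,B$ and locally Lipschitz real or complex functions $g,h$,
\[
Eg(A)h(B)-Eg(A)Eh(B)=\iint g'(x)h'(y)\Cov\big(\one(A>x),\one(B>y)\big)\,dx\,dy .
\]
\end{lemma}

The last lemma is Esseen's smoothing inequality with a one-sided hypothesis on the difference of the two distribution functions. Such hypotheses go back to the Tauberian remainder theorems of Ganelius. The proof is the standard one \cite[XVI.3]{Fe}.

\begin{lemma}\label{A4}
Let $D$ be the difference of two distribution functions with finite means and characteristic functions $\varphi,\tilde\varphi$. Suppose that $D(y)-D(x)\le\delta+L(y-x)$ for all $x<y$, where $\delta,L\ge0$. Then, for $T>0$ and an absolute constant $C$,
\[
\sup|D|\le C\Big(\delta+\frac LT+\int_0^T\frac{|\varphi(t)-\tilde\varphi(t)|}t\,dt\Big).
\]
\end{lemma}

\pf Let $k_T(x)=(1-\cos Tx)/(\pi Tx^2)$. By Fourier inversion, $\sup|D*k_T|$ is at most the integral in the statement. Choose $b$, a constant multiple of $1/T$, with $\int_{-b}^bk_T=3/4$. On $[x-2b,x]$ we have $D\ge D(x)-\delta-2Lb$. Thus
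\[
(D*k_T)(x-b)\ge\tfrac34\big(D(x)-\delta-2Lb\big)-\tfrac14\sup|D| .
\]
Using $[x,x+2b]$ gives the corresponding inequality for $-D$ at $x+b$. Taking suprema, $\frac12\sup|D|\le\sup|D*k_T|+\delta+2Lb$. \cqfd

\end{document}
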